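# What Pairwise Similarities Certify in Contrastive Learning: From Sharp Stability to Optimal Finite Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

How uniform is a representation whose pairwise similarities look uniform? Koromilas et al. (2024) score a distribution $\mu$ on the unit sphere of $\mathbb R^d$ through the law of the inner product of two independent draws. Their metric $D(\mu)$ is the Wasserstein distance from this law to its counterpart under the uniform distribution $\sigma$. We determine what the metric guarantees and how small it can be on a finite dataset. First, $W_2(\mu,\sigma)\le 8D(\mu)^{1/(d+1)}$ and $D(\mu)\le C_dW_1(\mu,\sigma)^{2-2/d}$, and both exponents are optimal in every dimension. We also find the exact limit of the best guarantee as $d\to\infty$. Second, for $d\ge6$ the minimum of $D$ over $N$ points has exact order $N^{-(d+1)/(d-1)}$, whereas independent uniform points give order $1/N$. Equivalently, one configuration reproduces the hyperspherical energy of $\sigma$ to this accuracy for all 1-Lipschitz kernels simultaneously. We build it in rounds, each of which cancels the error left by the previous one.

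## 1. Introduction

Contrastive representations are commonly assessed by their alignment and their uniformity (Wang & Isola, 2020). The usual measure of uniformity is the energy of a Gaussian kernel. To avoid choosing a kernel, Koromilas et al. (2024) compare the whole distribution of pairwise similarities with that of the uniform distribution. They show that the resulting metric $D$ bounds the excess Gaussian energy, and they use it to compare contrastive losses.

Two questions arise when reading such a score. It summarises a distribution on the sphere by a distribution on an interval, so *how close to uniform does a small score force the representation to be?* It also cannot vanish on a finite dataset, so *what is the best score that $N$ representations can have?* The second question is a form of hyperspherical energy minimisation in which the kernel is chosen after the points and need not be monotone, convex or positive definite. To our knowledge, neither question has been studied.

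The contributions of this paper are the following.

- We bound $D$ above and below by powers of the Wasserstein distance to uniformity, with optimal exponents. No single smooth kernel admits such a guarantee.
- We compute the exact high-dimensional limit of what a given score certifies.
- We prove that the best score of $N$ points has order $N^{-(d+1)/(d-1)}$ for every $d\ge6$. For $d=5$ the same holds up to a logarithmic factor.

## 2. Related Work

**Measuring uniformity.** Besides the two metrics above, Fang et al. (2024) use a Wasserstein distance computed from means and covariances. Zhao et al. (2026) ask what Gaussian regularisers certify about the contrastive loss. The closest result to our first question is due to Jiang & Pham (2025), who prove that the law of the inner product characterises $\sigma$. They build a uniformity test on its Kolmogorov distance and analyse that distance in several high-dimensional models. We give a quantitative form of their characterisation that holds for all distributions.

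**Energy and discrepancy.** Stratified, or jittered, sampling has optimal order for the sum of pairwise distances (Stolarsky, 1973; Beck, 1984). Brauchart et al. (2014) treat Sobolev kernels, and the lower bounds for those kernels give the lower bound in our Theorem 5.1 with an arbitrarily small loss in the exponent. These results concern definite kernels and do not give our upper bound. The full distribution of distances has been studied for lattice points (Bourgain et al., 2016) and numerically (Del Bono et al., 2024).

**Techniques.** Heat smoothing followed by a negative Sobolev bound is a standard way to estimate $W_2$ (Peyre, 2018; Ambrosio et al., 2019; Borda et al., 2023). We also use the eigenfunction bounds of Sogge (1986), his extremal example, and a slowly varying envelope as in Tao (2001). The shrinking rounds of our construction recall partial colouring (Spencer, 1985). Its duality step is the one behind Kashin representations (Lyubarskii & Vershynin, 2010).

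## 3. Preliminaries and Notation

**The similarity metric.** Let $d\ge2$ and $n=d-1$. The sphere $\mathbb S^{d-1}$ carries the Euclidean distance and the uniform probability measure $\sigma$. For a probability measure $\mu$, let $q_\mu$ be the law of $u^\top u'$ with $u,u'\sim\mu$ independent. The law $p=q_\sigma$ has density proportional to $(1-t^2)^{(d-3)/2}$. The metric of Koromilas et al. is
$$D(\mu)=W_1(q_\mu,p).\tag{1}$$

**Energy form.** For a continuous $g:[-1,1]\to\mathbb R$ and a finite signed measure $\xi$, put $g*\xi(x)=\int g(x^\top y)\,d\xi(y)$ and $\langle\xi,G\rangle=\int G\,d\xi$. We identify a function $f$ with the measure $f\sigma$. Since $g*\sigma$ is constant, Kantorovich duality gives
$$D(\mu)=\sup_{\operatorname{Lip}(g)\le1}\langle\nu,g*\nu\rangle,\qquad \nu=\mu-\sigma.\tag{2}$$
Here $\langle\nu,g*\nu\rangle$ is the energy of $\mu$ for the kernel $g(u^\top u')$ minus that of $\sigma$.

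Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d$ and may change from line to line.

## 4. From Similarities to Uniformity

**Fixed dimension.** We first compare the one-dimensional score with transport distances on the sphere (proof in Appendix B.1).

**Theorem 4.1.** *For every $d\ge2$ and every probability measure $\mu$ on $\mathbb S^{d-1}$,*
$$W_2(\mu,\sigma)\le 8\,D(\mu)^{1/(d+1)},\tag{3}$$
$$D(\mu)\le C\,W_1(\mu,\sigma)^{2-2/d}.\tag{4}$$
*Both exponents are **optimal**. The exponent in (3) remains optimal if $W_2$ is replaced by $W_1$ and the constant may depend on $d$.*

The two extremes have different geometry. The score is least sensitive to fine-scale perturbations spread over a whole band of frequencies. It is most sensitive to a single spherical harmonic concentrated along a great circle. Since $D$ is at most twice the Kolmogorov distance between $q_\mu$ and $p$, Eq. (3) also yields a guarantee for the distance of Jiang & Pham (2025).

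The second example separates $D$ from the Gaussian and logarithmic kernels of kernel contrastive learning.

**Proposition 4.2.** *If $g\in C^\infty[-1,1]$, there are no $A,\alpha>0$ such that $W_1(\mu,\sigma)\le A|\langle\nu,g*\nu\rangle|^\alpha$ for all $\mu$.*

**High dimension.** Eq. (3) suggests reading the score through its $d$-th root. On that scale the best guarantee has an explicit limit (proof in Appendix B.2).

**Theorem 4.3.** *For every $\beta\in(0,1)$,*
$$\lim_{d\to\infty}\ \sup\{W_2(\mu,\sigma):D(\mu)\le\beta^d\}=\sqrt{2-2\sqrt{1-\beta^2}}.$$

The limit is attained by about $\beta^{-d}$ random points. In high dimension, a score $D$ therefore certifies exactly the uniformity of a random codebook with $1/D$ words.

## 5. Minima of the Similarity Metric

**The best score of a dataset.** Define
$$D_N^*=\inf_{u_1,\dots,u_N\in\mathbb S^{d-1}}D\Big(\frac1N\sum_{i=1}^N\delta_{u_i}\Big).$$

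**Theorem 5.1.** *For $d\ge2$, every probability measure with at most $N$ atoms has $D(\mu)\ge cN^{-(d+1)/(d-1)}$. For $d\ge4$ and $N\ge2$,*
$$D_N^*\le C\big(N^{-(d+1)/(d-1)}+N^{-3/2}\log^3N\big).$$
*In particular, $D_N^*\asymp N^{-(d+1)/(d-1)}$ for **every $d\ge6$**.*

For $d\ge6$, unequal weights thus gain at most a constant factor, and the optimal configurations attain Eq. (3) up to a constant depending on $d$.

**Idea of the construction.** Draw one point from each cell of an equal-area partition. For each fixed Lipschitz kernel, the expected energy error already has the desired order. The difficulty is the supremum in Eq. (2), since an oscillating kernel can adapt to the random fluctuations of the similarities.

We therefore hold back a small fraction of the points and draw half of them from a slightly tilted density. The tilt is chosen so that their similarities with the existing points cancel the fluctuations. The new points create fluctuations of their own, and we repeat the step with half of what remains. Lemma B.2 is what makes a bounded tilt possible. The full proof is in Appendices B.3 and B.4.

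**Independent samples.** For $N\ge2$ points, let $\widehat D$ be the variant of the score that omits the self-similarities $u_i^\top u_i$. The following is proved in Appendix B.2.

**Proposition 5.2.** *For $N$ independent uniform points, $1/N\le\mathbb ED\le3/N$ and $\mathbb E\widehat D\le\sqrt{8\pi/d}\,/(N-1)$. Every configuration with $\sum_iu_i=0$ has $\widehat D\ge1/(N-1)$.*

*Table 1. Bounds on the score of $N$ points, up to constants.*

| Configuration | Lower bound | Upper bound |
|---|---|---|
| Independent uniform, in expectation | $N^{-1}$ | $N^{-1}$ |
| Optimal, $d=4$ | $N^{-5/3}$ | $N^{-3/2}\log^3N$ |
| Optimal, $d=5$ | $N^{-3/2}$ | $N^{-3/2}\log^3N$ |
| Optimal, $d\ge6$ | $N^{-(d+1)/(d-1)}$ | $N^{-(d+1)/(d-1)}$ |

## 6. Discussion

**Reading the score.** Theorem 4.1 and Proposition 4.2 support the view of Koromilas et al. that $D$ is more informative than the Gaussian energy. Theorem 4.3 limits the conclusion that can be drawn. Unless the score is exponentially small in $d$, it is compatible with $W_2(\mu,\sigma)\to\sqrt2$, the value for a point mass.

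**Self-similarities.** Omitting the diagonal changes which datasets score well. By Proposition 5.2, for $d\ge26$ an independent sample has a smaller expected $\widehat D$ than every centred configuration of the same size.

**Limitations.** We do not determine the order of $D_N^*$ for $d\le5$. Some restriction on $d$ is necessary. Since $q_\mu$ has at most $N^2$ atoms, $D_N^*\ge cN^{-2}$, which excludes the rate $N^{-3}$ for $d=2$. We do not track the dependence on $d$ in Eq. (4) or Theorem 5.1, and the factor $N^{-2/(d-1)}$ gained over independent sampling is small only when $N$ is exponential in $d$. The construction is an existence proof and says nothing about what training attains.

## 7. Conclusion

The distribution of pairwise similarities controls the distance to uniformity, and is controlled by it, with optimal exponents $1/(d+1)$ and $2-2/d$. For $d\ge6$, well-chosen points match this distribution as accurately as their distance from $\sigma$ permits.

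## References

Ambrosio, L., Stra, F., and Trevisan, D. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

Beck, J. Sums of distances between points on a sphere: an application of the theory of irregularities of distribution to discrete geometry. *Mathematika*, 31, 1984.

Borda, B., Grabner, P., and Matzke, R. W. Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus. arXiv:2308.06216, 2023.

Bourgain, J., Rudnick, Z., and Sarnak, P. Spatial statistics for lattice points on the sphere I: Individual results. arXiv:1606.05880, 2016.

Brauchart, J. S., Saff, E. B., Sloan, I. H., and Womersley, R. S. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.*, 83, 2014.

Dai, F. and Xu, Y. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

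Del Bono, L. M., Nicoletti, F., and Ricci-Tersenghi, F. The most uniform distribution of points on the sphere. arXiv:2407.01503, 2024.

Fang, X., Li, J., Sun, Q., and Wang, B. Rethinking the uniformity metric in self-supervised learning. *ICLR*, 2024.

Gigante, G. and Leopardi, P. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete Comput. Geom.*, 57, 2017.

Jiang, T. and Pham, T. Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444, 2025.

Koromilas, P., Bouritsas, G., Giannakopoulos, T., Nicolaou, M. A., and Panagakis, Y. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. *ICML*, 2024.

Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 56, 2010.

Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

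Sogge, C. D. Oscillatory integrals and spherical harmonics. *Duke Math. J.*, 53, 1986.

Spencer, J. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289, 1985.

Stolarsky, K. B. Sums of distances between points on a sphere II. *Proc. Amer. Math. Soc.*, 41, 1973.

Szegő, G. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

Talagrand, M. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Amer. Math. Soc.*, 104, 1988.

Tao, T. Global regularity of wave maps I. *Int. Math. Res. Not.*, 2001.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

Zhao, R., Chen, Y., Zhang, J., Zou, Z., and Che, T. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

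## A. Additional Preliminaries

**Spherical harmonics.** We use the following standard facts (Dai & Xu, 2013). Norms of functions on the sphere refer to $\sigma$, and norms on $[-1,1]$ refer to $p$. Let $\Pi_\ell$ be the projection onto the space $\mathcal H_\ell$ of harmonics of degree $\ell$. This space has Laplace eigenvalue $\lambda_\ell=\ell(\ell+n-1)$ and dimension $h_\ell\asymp(1+\ell)^{n-1}$, with $\sum_\ell h_\ell z^\ell=(1+z)(1-z)^{-n}$.

We have $\Pi_\ell\xi=h_\ell P_\ell*\xi$, where the Gegenbauer polynomial $P_\ell$ satisfies
$$|P_\ell|\le P_\ell(1)=1,\qquad |P_\ell'|\le P_\ell'(1)=\lambda_\ell/n,\qquad \big((1-t^2)pP_\ell'\big)'=-\lambda_\ell pP_\ell.$$
The functions $\phi_\ell=\sqrt{h_\ell}P_\ell$ form an orthonormal basis of $L^2(p)$. We write $\hat g_\ell$ for the coefficients of $g$ and put $|\xi|_\ell=h_\ell^{-1/2}\|\Pi_\ell\xi\|_2$. Then
$$g*\xi=\sum_\ell\hat g_\ell h_\ell^{-1/2}\Pi_\ell\xi,\qquad \|g*\xi\|_2^2=\sum_\ell\hat g_\ell^2|\xi|_\ell^2,\qquad |\xi|_\ell^2=\langle\xi,P_\ell*\xi\rangle.\tag{5}$$

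For $n\ge2$, $\ell\ge1$ and $0\le\theta\le\pi/2$,
$$1-P_\ell(\cos\theta)\asymp\min(1,\ell^2\theta^2).\tag{6}$$
The upper bound follows from the bound on $P_\ell'$. For the lower bound, let $y=P_\ell(\cos\theta)$ and $H=y^2+y'^2/\lambda_\ell$. Then $H(0)=1$ and $H'=-2(n-1)\cot\theta\,y'^2/\lambda_\ell\le0$. Markov's polynomial inequality gives $|P_\ell''|\le\ell^2\lambda_\ell/n$, so $|y'|\ge\lambda_\ell\sin\theta/(2n)$ for $\theta\le1/\ell$. Integrating, $2(1-y)\ge1-H\ge c\min(1,\ell^2\theta^2)$.

**Frequency bands.** The letter $\Lambda$ ranges over $1,2,4,\dots$. Fix a smooth nonincreasing $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $V_\Lambda=\sum_\ell\eta(\ell/\Lambda)\Pi_\ell$. Its kernel satisfies (Dai & Xu, 2013, Section 2.6)
$$|K_\Lambda(x,y)|+\Lambda^{-1}|\nabla_yK_\Lambda(x,y)|\le C\Phi_\Lambda(x,y),\qquad \Phi_\Lambda(x,y)=\frac{\Lambda^n}{(1+\Lambda|x-y|)^{n+3}}.\tag{7}$$
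The function $\Phi_\Lambda(x,\cdot)$ has bounded integral and varies by a bounded factor on sets of diameter $O(1/\Lambda)$.

The operator $\Delta_\Lambda=V_\Lambda-V_{\Lambda/2}$ is bounded on $L^\infty$, uniformly in $\Lambda$. Its multiplier $\psi_\Lambda(\ell)\ge0$ is supported in $I_\Lambda=\{\ell:\Lambda/2<\ell<2\Lambda\}$. Put $\mathcal P_\Lambda=\operatorname{span}\{\phi_\ell:\ell\in I_\Lambda\}$ and $g_\Lambda=\sum_\ell\psi_\Lambda(\ell)\hat g_\ell\phi_\ell\in\mathcal P_\Lambda$.

Since $K_\Lambda(x,\cdot)$ has integral one, (7) gives $\|G-V_\Lambda G\|_\infty\le C\operatorname{Lip}(G)/\Lambda$. Taking $G=g(x^\top\cdot)$ for a Lipschitz $g$, we obtain
$$g=\hat g_0+\sum_\Lambda g_\Lambda\ \text{ uniformly},\qquad \|g_\Lambda\|_\infty\le C\operatorname{Lip}(g)/\Lambda.\tag{8}$$

**Cited results.**

- **(R1)** (Peyre, 2018.) A probability density $f$ satisfies $W_2(f,\sigma)^2\le4\sum_{\ell\ge1}\lambda_\ell^{-1}\|\Pi_\ell f\|_2^2$.
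- **(R2)** (Sogge, 1986.) If $n\ge2$, $2\le q\le\frac{2(n+1)}{n-1}$, $\ell\ge1$ and $Y\in\mathcal H_\ell$, then $\|Y\|_q\le C\ell^{\frac{n-1}2(\frac12-\frac1q)}\|Y\|_2$.
- **(R3)** (Gigante & Leopardi, 2017, Theorem 2.) For a probability density $\frac12\le\rho\le\frac32$ and $m\ge1$, the sphere has a partition into $m$ cells of $\rho$-mass $1/m$ and diameter at most $Cm^{-1/n}$. Their constants depend on the measure only through its Ahlfors regularity bounds, so $C$ is uniform in $\rho$. Small $m$ are covered by enlarging $C$.
- **(R4)** (Tropp, 2012.) If $X_i$ are independent positive semidefinite $h\times h$ matrices with $\|X_i\|\le R$, then $\mathbb P(\|\sum X_i\|\ge s)\le h2^{-s/R}$ for $s\ge2e\|\sum\mathbb EX_i\|$.
- **(R5)** (Talagrand, 1988.) A convex $b$-Lipschitz function $Z$ of independent uniform signs satisfies $\mathbb P(|Z-\mathbb EZ|\ge s)\le Ce^{-cs^2/b^2}$.

## B. Deferred Proofs

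### B.1. Sharp Stability: Theorem 4.1 and Proposition 4.2

**Part I: Eq. (3).** Let $0<r\le1$, $s=r^2/(2n)$ and $\mu_s=\sum_\ell e^{-s\lambda_\ell}\Pi_\ell\mu$. The heat kernel couples $\mu$ and $\mu_s$ with mean inner product $e^{-ns}$, so $W_2(\mu,\mu_s)^2\le2ns=r^2$. By (R1) and (2),
$$W_2(\mu_s,\sigma)^2\le4\langle\nu,g*\nu\rangle\le4\operatorname{Lip}(g)D(\mu),\qquad g=\sum_{\ell\ge1}\lambda_\ell^{-1}e^{-2s\lambda_\ell}h_\ell P_\ell.$$
We have $2s\lambda_\ell\ge\ell^2r^2/n\ge2\ell r-n$ and $1-e^{-2r}\ge(1-e^{-2})r$. Hence
$$\operatorname{Lip}(g)\le\frac1n\sum_\ell h_\ell e^{-2s\lambda_\ell}\le\frac{2e^n}{(1-e^{-2r})^n}\le2(4/r)^n.$$
Thus $W_2(\mu,\sigma)\le r+\sqrt{8(4/r)^nD(\mu)}$. For $r=4D(\mu)^{1/(n+2)}$ this is at most $2r$, as claimed. If this $r$ exceeds $1$, use $W_2\le2$. If $D(\mu)=0$, let $r\to0$.

**Part II: a bilinear estimate.** Let $n\ge2$ and $\operatorname{Lip}(g)\le1$. For a fixed $\Lambda$ define
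$$[f]_\alpha=\Lambda^{-n/2+\alpha(n-1)/2}\|f\|_{1/\alpha}.$$
We claim that
$$|\langle f',g_\Lambda*f\rangle|\le C[f]_\alpha[f']_{\alpha'}\tag{9}$$
for all $(\alpha,\alpha')$ near $(\alpha_0,\alpha_0)$, where $\alpha_0=n/(n+1)$.

At $(1,1)$ this is (8). For $q$ as in (R2), Eqs. (5) and (8) and Cauchy–Schwarz give
$$\|g_\Lambda*f\|_q\le C\Lambda^{\frac{n-1}2(\frac12-\frac1q)-\frac{n-1}2}\sum_\ell|\psi_\Lambda(\ell)\hat g_\ell|\,\|\Pi_\ell f\|_2\le C\Lambda^{-1-\frac{n-1}2(\frac12+\frac1q)}\|f\|_2.$$
This is (9) at $(\frac12,1-\frac1q)$, and by symmetry it also holds at $(1-\frac1q,\frac12)$. The convex hull of these points and $(1,1)$ contains a neighbourhood of $(\alpha_0,\alpha_0)$, because $\frac12<\alpha_0<1$. Riesz–Thorin interpolation proves the claim.

Fix a small $\varepsilon=\varepsilon(n)>0$ and put $[f]=\min_\pm[f]_{\alpha_0\pm\varepsilon}$. Then $|\langle f',g_\Lambda*f\rangle|\le C[f][f']$.

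**Part III: Eq. (4).** Let $W=W_1(\mu,\sigma)>0$ and let $\pi$ be an optimal coupling of $x\sim\mu$ and $y\sim\sigma$. Two independent copies of $\pi$ give $D(\mu)\le2W$, which settles $d=2$. Assume $n\ge2$.

For $k\ge0$ put $r_k=2^{1-k}$. Let $\pi_k$ be the restriction of $\pi$ to $r_k/2<|x-y|\le r_k$, let $m_k$ be its mass, and put $\nu_k=\int(\delta_x-\delta_y)\,d\pi_k$. Then $\nu=\sum_k\nu_k$. The numbers $w_k=\sum_j2^{-|j-k|}r_jm_j$ satisfy
$$r_km_k\le w_k,\qquad \sum_kw_k\le6W,\qquad w_{k+1}\ge w_k/2>0.$$
In particular, $z_k=w_kr_k^{-n-1}$ satisfies $z_{k+1}\ge2^nz_k$.

Fix $\Lambda$ and put $\tau_\Lambda=\Lambda^{(n+1)/2}$. In $\langle\nu,g_\Lambda*\nu\rangle$ we may replace $\nu$ by
$$V_{2\Lambda}\nu=f_*+\sum_{k:\,r_k\Lambda>1}f_k,$$
where $f_k=V_{2\Lambda}\nu_k$ and $f_*$ collects the terms with $r_k\Lambda\le1$. By (7),
$$|f_*(z)|\le C\int_{|x-y|\le1/\Lambda}\Lambda|x-y|\,\Phi_\Lambda(z,y)\,d\pi(x,y).$$
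Since $y\sim\sigma$, this gives $\|f_*\|_1\le C\Lambda W$ and $\|f_*\|_\infty\le C$.

For the other terms, $\|f_k\|_1\le Cw_k/r_k$. Both marginals of $\pi_k$ give mass at most $CR^n$ to any ball of radius $R\ge r_k$. Summing (7) over dyadic annuli therefore gives $\|f_k\|_\infty\le C(\Lambda r_k)^n$. From $\|f\|_{1/\alpha}\le\|f\|_1^\alpha\|f\|_\infty^{1-\alpha}$ we obtain
$$[f_*]_\alpha\le CW^{\alpha_0}(\tau_\Lambda W)^{\alpha-\alpha_0},\qquad [f_k]_\alpha\le Cw_k^{\alpha_0}(z_k/\tau_\Lambda)^{\alpha-\alpha_0}.$$

Put $\chi(t)=\min(t,1/t)^\varepsilon$. Part II, (2) and (8) now give
$$D(\mu)\le C\sum_\Lambda\Big(W^{\alpha_0}\chi(\tau_\Lambda W)+\sum_kw_k^{\alpha_0}\chi(z_k/\tau_\Lambda)\Big)^2.$$
Both $z_k$ and $\tau_\Lambda$ grow at least geometrically. So $\sum_\Lambda\chi(\tau_\Lambda W)\le C$, and the matrix $\chi(z_k/\tau_\Lambda)$ has bounded row and column sums. By Schur's test and $2\alpha_0\ge1$,
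$$D(\mu)\le C\Big(W^{2\alpha_0}+\sum_kw_k^{2\alpha_0}\Big)\le CW^{2-2/d}.$$

**Part IV: optimality of Eq. (4), and Proposition 4.2.** Let $Y(x)=\operatorname{Re}(x_1+ix_2)^L\in\mathcal H_L$ and $\mu=(1+Y)\sigma$. The beta integral gives $\int(x_1^2+x_2^2)^s\,d\sigma\asymp s^{-(n-1)/2}$ for large $s$. Hence $\|Y\|_2^2\asymp L^{-(n-1)/2}$, and integration by parts gives
$$W_1(\mu,\sigma)\le\lambda_L^{-1}\|\nabla Y\|_1\le CL^{-(n+1)/2}.$$
By (5) and the differential equation for $P_L$,
$$\langle Y,g*Y\rangle=\|Y\|_2^2\int gP_L\,p\,dt=\frac{\|Y\|_2^2}{\lambda_L}\int g'P_L'\,(1-t^2)\,p\,dt.$$
The polynomial $nP_L'/\lambda_L$ is the normalised Gegenbauer polynomial of degree $L-1$ for $\mathbb S^{n+2}$. By Darboux's formula (Szegő, 1975, Theorem 8.21.8), the integral of its absolute value over $[-\frac12,\frac12]$ has order $L^{-(n+1)/2}$. Taking $g'=\operatorname{sign}P_L'$ gives
$$D(\mu)\ge cL^{-n}\ge cW_1(\mu,\sigma)^{2-2/d},$$
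which proves optimality as $L\to\infty$.

Eq. (4) also shows that $W_1(\mu,\sigma)\ge cL^{-(n+1)/2}$. On the other hand, $|\int gP_Lp\,dt|$ is at most the error of best uniform approximation of $g$ by polynomials of degree below $L$. For smooth $g$ this decays faster than every power of $L$, which proves Proposition 4.2.

**Part V: optimality of Eq. (3).** Let $Y_\ell$ be independent and uniform on the unit spheres of the spaces $\mathcal H_\ell$. For large $\Lambda$ put
$$f=\sum_\ell\big(\Lambda^{-n}\psi_\Lambda(\ell)h_\ell\big)^{1/2}Y_\ell,\qquad\text{so that}\quad\|f\|_2\asymp1.$$
Each $Y_\ell(x)$ is $\sqrt{h_\ell}$ times a coordinate of a uniform unit vector, so $f(x)$ is subgaussian with a bounded constant. Eq. (7) gives $\operatorname{Lip}(f)\le C\Lambda\|f\|_\infty$. A union bound over a $(c/\Lambda)$-net thus yields an outcome with $\|f\|_\infty\le A:=C\sqrt{\log\Lambda}$.

Let $\mu=(1+f/A)\sigma$. Testing against $f$ gives $W_1(\mu,\sigma)\ge c/(\Lambda\log\Lambda)$. For $\operatorname{Lip}(g)\le1$ and any $x$, Eq. (5) gives
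$$\langle f,g*f\rangle=\Lambda^{-n}g_\Lambda(1)=\Lambda^{-n}\int\big(g(x^\top y)-g(1)\big)(K_\Lambda-K_{\Lambda/2})(x,y)\,d\sigma(y).$$
Since $|g(x^\top y)-g(1)|\le|x-y|^2/2$, Eq. (7) yields $D(\mu)\le C\Lambda^{-n-2}$. No exponent above $1/(n+2)$ is therefore possible. ∎

### B.2. Independent Samples and High Dimension

**Proof of Proposition 5.2.** Let $F$ be the distribution function of $p$. For independent uniform points, the $\binom N2$ inner products are pairwise independent with law $p$. Since $W_1$ is the $L^1$ distance between distribution functions,
$$\mathbb E\widehat D\le\binom N2^{-1/2}\int_{-1}^1\sqrt{F(1-F)}\,dt.$$
The integral is at most $1$. It is also at most $2\sqrt{\pi/d}$, by symmetry and the cap bound $1-F(t)\le e^{-dt^2/2}$ for $t\ge0$. This gives $\mathbb E\widehat D\le2/N$ and the stated bound on $\mathbb E\widehat D$.

The diagonal adds mass $1/N$ at $t=1$, and $W_1(\delta_1,p)=1$, so $D\le1/N+\widehat D$. The test function $g(t)=t$ gives $\mathbb ED\ge\mathbb E|N^{-1}\sum_iu_i|^2=1/N$. For a centred configuration, the off-diagonal similarities have mean $-1/(N-1)$ while $p$ has mean zero, which proves the last claim. ∎

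**Proof of Theorem 4.3.** Put $s_0=\sqrt{1-\beta^2}$. For fixed $s\in(0,1)$, the formula for $p$ gives $1-F(s)=(1-s^2)^{d/2+o(d)}$.

For the upper bound, fix $0<s<s_0$ and let $k(t)=(t-s)_+/Z$, where $Z=\int(t-s)_+p\,dt=(1-s^2)^{d/2+o(d)}$. Then $k*\mu$ is a probability density with $W_2(\mu,k*\mu)\le\sqrt{2-2s}$. By (5), $\|k*\mu-1\|_2^2=\langle\nu,g*\nu\rangle$ for $g=\sum_\ell\hat k_\ell^2P_\ell$. Moreover,
$$\operatorname{Lip}(g)\le\frac1n\sum_\ell\lambda_\ell\hat k_\ell^2=\frac1n\int(1-t^2)k'^2\,p\,dt\le\frac{1-F(s)}{Z^2}=(1-s^2)^{-d/2+o(d)}.$$
If $D(\mu)\le\beta^d=(1-s_0^2)^{d/2}$, it follows that $\|k*\mu-1\|_2\to0$ uniformly in $\mu$. The sphere has diameter $2$, so $W_2(k*\mu,\sigma)\to0$. Let $s\uparrow s_0$.

For the lower bound, Proposition 5.2 supplies $N=\lceil3\beta^{-d}\rceil$ points with $D\le\beta^d$. For $s>s_0$, the caps $\{x:x^\top u_i\ge s\}$ have total measure at most $N(1-F(s))\to0$. Hence $W_2(\mu,\sigma)\ge\sqrt{2-2s}-o(1)$. Let $s\downarrow s_0$. ∎

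### B.3. Two Lemmas on Stratified Samples

Assume $n\ge3$ and put
$$a_\ell(m)=\min\big(m,\ \ell^2m^{1-2/n}\big).$$
Given $\rho$ and $m$ as in (R3), let $Q_1,\dots,Q_m$ be the cells and let $\rho_i$ be the normalised restriction of $\rho$ to $Q_i$. A *stratified sample* consists of independent points $x_i\sim\rho_i$. Its *noise* is
$$\xi=\sum_i\zeta_i=\sum_i\delta_{x_i}-m\rho,\qquad \zeta_i=\delta_{x_i}-\rho_i.$$
We split $\langle\xi,g*\xi\rangle=T(g)+U(g)$, where $T(g)=\sum_i\langle\zeta_i,g*\zeta_i\rangle$ and $U(g)=\sum_{i\ne k}\langle\zeta_i,g*\zeta_k\rangle$.

**Lemma B.1.** *The following hold uniformly in $\rho$ and $m$.*

*(a) $|T(g)|\le C\min\big(m\|g\|_\infty,\ m^{1-2/n}\operatorname{Lip}(g)\big)$.*

*(b) If $\Lambda\le m^{1/n}$ and $G$ is a spherical polynomial of degree at most $2\Lambda$, then $\sum_i(\operatorname{osc}_{Q_i}G)^2\le Ca_\Lambda(m)\|G\|_2^2$.*

*(c) For $\ell\ge1$ and $Y\in\mathcal H_\ell$, we have $\mathbb E\langle\xi,Y\rangle^2\le Ca_\ell(m)\|Y\|_2^2$ and $\mathbb E\,U(\phi_\ell)^2\le Ca_\ell(m)^2$.*

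*(d) With probability at least $0.9$, $|\xi|_\ell\le C_1\sqrt{a_\ell(m)}$ for all $\ell\ge1$, where $C_1=C_1(n)$.*

**Proof.** (a) Each $\zeta_i$ has mass zero and total variation at most $2$. For $x,y\in Q_i$ we have $|g(x^\top y)-g(1)|\le C\operatorname{Lip}(g)m^{-2/n}$. Both bounds follow.

(b) Since $G=V_{2\Lambda}G$, Eq. (7) and Cauchy–Schwarz give, for every $y\in Q_i$,
$$(\operatorname{osc}_{Q_i}G)^2\le C\Lambda^2m^{-2/n}\int\Phi_\Lambda(z,y)G(z)^2\,d\sigma(z).$$
Average over $y\in Q_i$, use $\sigma(Q_i)\ge2/(3m)$, and sum over $i$.

(c) The first quantity equals $\sum_i\operatorname{Var}_{\rho_i}Y$. It is always at most $\frac32m\|Y\|_2^2$, and (b) applies when $\ell\le m^{1/n}$. Let $\Sigma_i$ be the covariance of the centred vector $\Pi_\ell\zeta_i$ and let $\Sigma=\sum_i\Sigma_i$. We have just shown that $\|\Sigma\|\le Ca_\ell(m)$. By independence,
$$\mathbb E\,U(\phi_\ell)^2=\frac2{h_\ell}\sum_{i\ne k}\operatorname{tr}(\Sigma_i\Sigma_k)\le\frac2{h_\ell}\operatorname{tr}\Sigma^2\le2\|\Sigma\|^2.$$

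(d) We have $|\xi|_\ell^2=T(P_\ell)+h_\ell^{-1/2}U(\phi_\ell)$. By (a), the first term is at most $Ca_\ell(m)$. By (c), the second exceeds $Aa_\ell(m)$ with probability at most $C/(A^2h_\ell)$. These probabilities are summable because $n\ge3$, so a large $A$ suffices. ∎

The next lemma is the main step. It bounds $g*\xi$ from below in $L^1$, for all $g$ in a band at once.

**Lemma B.2.** *There are $C_2,\Lambda_*$, depending only on $n$, with the following property. For $\rho=1$ and large $m$, with probability at least $3/4$,*
$$\sqrt{a_\Lambda(m)}\,\|g\|_2\le C_2\Big(\|g*\xi\|_1+\sqrt{\Lambda\log m}\,\|g\|_\infty\Big)\tag{10}$$
*for all $\Lambda_*\le\Lambda\le m/\log^2m$ and all $g\in\mathcal P_\Lambda$.*

**Proof.** Draw two independent candidates $y_i^\pm\sim\rho_i$ and select one by an independent uniform sign $\epsilon_i$. Then
$$\xi=\bar\xi+\sum_i\epsilon_i\omega_i,\qquad \omega_i=\tfrac12(\delta_{y_i^+}-\delta_{y_i^-}),$$
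where $\bar\xi$ depends only on the candidates. Write $a=a_\Lambda(m)$ and $S_g=\big(\sum_i(g*\omega_i)^2\big)^{1/2}$. We first prove three properties of the candidates, each simultaneously for all $\Lambda\le m$ and $g\in\mathcal P_\Lambda$.

**Part I: $\|S_g\|_2^2\ge ca\|g\|_2^2$.** For small $c$, each pair of candidates is closer than $cm^{-1/n}$ with probability at most $0.01$. So with probability at least $0.98$, at least half of the pairs are further apart than this. Since $|\omega_i|_\ell^2=\frac12\big(1-P_\ell((y_i^+)^\top y_i^-)\big)$, the claim follows from (5) and (6).

**Part II: $\|S_g\|_\infty^2\le C(a\|g\|_2^2+\Lambda\log m\,\|g\|_\infty^2)$.** If $\Lambda\le m^{1/n}$, apply Lemma B.1(b) to $G=g(x^\top\cdot)$. Otherwise $a=m$.

With probability $1-o(1)$, every zone $Z=\{y:x^\top y\in I\}$, with $I$ an interval, contains at most $C(m\sigma(Z)+\log m)$ candidates. Indeed, discretising $x$ and the endpoints of $I$ at scale $1/m$ gives polynomially many zones such that every zone lies in one whose measure is larger by $O(1/m)$. Chernoff's inequality and a union bound apply to this family.

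For each $s>0$, the set $\{g^2>s\}$ is a union of $O(\Lambda)$ intervals. Integrating the zone bound over $0<s<\|g\|_\infty^2$ gives
$$S_g(x)^2\le\sum_{i,\pm}g(x^\top y_i^\pm)^2\le C\big(m\|g\|_2^2+\Lambda\log m\,\|g\|_\infty^2\big).$$

**Part III: a Lipschitz bound.** The vectors $v_{i,\ell}=h_\ell^{-1/2}\Pi_\ell\omega_i$ are independent in $i$. By (6), $\|v_{i,\ell}\|_2^2\le Ca_\ell(m)/m$. By Lemma B.1(c), $\|\sum_i\mathbb E\,v_{i,\ell}\otimes v_{i,\ell}\|\le Ca_\ell(m)/h_\ell$. Hence (R4) shows that, with probability $1-o(1)$,
$$\Big\|\sum_iv_{i,\ell}\otimes v_{i,\ell}\Big\|\le Ca_\ell(m)\Big(\frac1{h_\ell}+\frac{\log m}m\Big)\qquad\text{for all }1\le\ell\le2m.$$
By (5), every $t\in\mathbb R^m$ then satisfies
$$\Big\|\sum_it_i\,g*\omega_i\Big\|_2\le b\,|t|\,\|g\|_2,\qquad b^2=Ca\Big(\Lambda^{1-n}+\frac{\log m}m\Big).$$

**Part IV: the signs.** Fix candidates with these three properties. By homogeneity it suffices to prove (10) on
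$$\mathcal A_\Lambda=\{g\in\mathcal P_\Lambda:\ \|g\|_2=1,\ \Lambda\log m\,\|g\|_\infty^2\le a\},$$
since it is trivial for the other unit vectors. For $g\in\mathcal A_\Lambda$, Parts I and II give $\|S_g\|_1\ge\|S_g\|_2^2/\|S_g\|_\infty\ge c\sqrt a$. By symmetry of the signs and Khintchine's inequality,
$$\mathbb E_\epsilon\|g*\xi\|_1\ge\mathbb E_\epsilon\Big\|\sum_i\epsilon_i\,g*\omega_i\Big\|_1\ge3c_1\sqrt a$$
for some $c_1=c_1(n)>0$. The map $\epsilon\mapsto\|g*\xi\|_1$ is convex, and it is $b$-Lipschitz by Part III. Using (R5), $n\ge3$ and $\Lambda\le m/\log^2m$, we get
$$\mathbb P_\epsilon\big(\|g*\xi\|_1\le2c_1\sqrt a\big)\le Ce^{-ca/b^2}\le Ce^{-c\Lambda\min(\Lambda,\log m)}.$$

Take a $\delta$-net of $\mathcal A_\Lambda$ in $L^2$, contained in $\mathcal A_\Lambda$ and of size at most $(3/\delta)^{2\Lambda}$. On the event of Lemma B.1(d), we have $\|(g-g')*\xi\|_1\le C\sqrt a\,\|g-g'\|_2$ on $\mathcal P_\Lambda$. Fix $\delta$ with $C\delta\le c_1$. For large $\Lambda_*$ and $m$, the union bound over all nets and all $\Lambda$ in the stated range is below $0.01$. Outside the exceptional events, whose total probability is below $1/4$, we have $\|g*\xi\|_1\ge c_1\sqrt a$ on every $\mathcal A_\Lambda$. ∎

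### B.4. Minima over Finite Configurations: Theorem 5.1

**Part I: lower bound.** Caps of radius $cN^{-1/n}$ around $N$ atoms cover at most half of the sphere. Hence $W_2(\mu,\sigma)\ge cN^{-1/n}$, and (3) gives $D(\mu)\ge cN^{-1-2/n}$.

**Part II: the rounds.** Let $n\ge3$. We may assume that $N$ is large. We will fix $\kappa\in(0,\frac1{10})$ first, and then $\gamma\in(0,1)$ and a power of two $\Lambda_0\ge\max(4,\Lambda_*)$. All three depend only on $n$. Before Part V, the constants $C$ do not depend on them.

Hold back $\lceil\kappa N\rceil$ points and use the other $N_0$ in round $0$. Each later round uses half of the remaining points, rounded up. The sizes $N_0\ge N_1\ge\dots\ge N_J=1$ sum to $N$ and satisfy
$$N_0\ge N/2,\qquad N_j\le2^{2-j}\kappa N\ \ (j\ge1),\qquad N_{j+1}\ge\kappa N_j/2\ \ (j<J),\qquad J\le C\log N.$$
Write $a_\ell=a_\ell(N)$. Then $a_\ell(N_j)\le(N_j/N)^{1/3}a_\ell$ and $a_\ell(N_0)\ge a_\ell/2$.

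In round $j$ we choose a mean-zero function $f_j$ with $\|f_j\|_\infty\le N_j/2$, starting with $f_0=0$. We then take a stratified sample of size $N_j$ from the density $1+f_j/N_j$. Let $\xi_j$ be its noise, with functionals $T_j$ and $U_j$. Put $\Xi_j=\sum_{k\le j}(f_k+\xi_k)$ and $\Xi_{-1}=0$. The empirical measure $\mu$ of all the points satisfies $\Xi_J=N(\mu-\sigma)$.

Define the error of round $j$ by
$$R_j(g)=\langle f_j,g*f_j\rangle+2\langle\xi_j,g*(\Xi_{j-1}+f_j)\rangle+U_j(g).$$
Expanding the quadratic form, with $f_{J+1}=0$, gives
$$\langle\Xi_J,g*\Xi_J\rangle=\sum_{j=0}^J\Big(T_j(g)+R_j(g)+2\langle f_{j+1},g*\Xi_j\rangle\Big).\tag{11}$$
The tilt $f_{j+1}$ will cancel most of $R_j$. We maintain three bounds by induction, with a constant $C_3=C_3(n)$:
$$\sum_{\ell\in I_\Lambda}\|\Pi_\ell f_j\|_2^2\le\Lambda^{3/2}a_\Lambda(N_j)\qquad(\Lambda\ge1),\tag{12}$$
$$|\xi_j|_\ell\le C_1\sqrt{a_\ell(N_j)}\qquad(\ell\ge1),\tag{13}$$
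$$|R_j(g)|\le C_3\log\Lambda\,\sqrt{\Lambda\,a_\Lambda\,a_\Lambda(N_j)}\ \|g\|_2\qquad(\Lambda\ge2,\ g\in\mathcal P_\Lambda).\tag{14}$$
Since $h_\ell\ge c\ell^2$, Eq. (12) implies $|f_j|_\ell\le C\sqrt{a_\ell(N_j)}$. Summing a geometric series, (12) and (13) up to round $j$ imply
$$|\Xi_j|_\ell\le C\sqrt{a_\ell},\qquad |\Xi_j-\xi_0|_\ell\le C\kappa^{1/6}\sqrt{a_\ell}.\tag{15}$$

**Part III: choosing the sample.** Suppose that the earlier rounds are fixed and that $f_j$ satisfies (12). For $g\in\mathcal P_\Lambda$, Eq. (5) and $h_\ell\ge c\ell^2$ give
$$|\langle f_j,g*f_j\rangle|\le C\Lambda^{-1}\|g\|_2\cdot\Lambda^{3/2}a_\Lambda(N_j),$$
which is within the bound (14).

Let $R_j'$ be the sum of the other two terms of $R_j$. The function $\phi_\ell*(\Xi_{j-1}+f_j)$ lies in $\mathcal H_\ell$ and has norm $|\Xi_{j-1}+f_j|_\ell\le C\sqrt{a_\ell}$. Lemma B.1(c) therefore gives
$$\mathbb E\sum_{\ell\in I_\Lambda}R_j'(\phi_\ell)^2\le C\Lambda\,a_\Lambda\,a_\Lambda(N_j).$$
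The dyadic sum $\sum_{\Lambda\ge2}(\log\Lambda)^{-2}$ converges. By Markov's inequality and Cauchy–Schwarz, (14) holds with probability at least $0.9$ once $C_3$ is large. By Lemma B.1(d), so does (13). Fix an outcome satisfying both. In round $0$ we also require (10), and the three events still intersect.

**Part IV: choosing the next tilt.** By (5) and (15), for $g\in\mathcal P_\Lambda$,
$$\|g*\xi_0\|_1\le\|g*\Xi_j\|_1+C\kappa^{1/6}\sqrt{a_\Lambda}\,\|g\|_2.$$
Fix $\kappa$ small enough that the last term can be absorbed into the left side of (10). Put
$$L_j=\gamma N_j/\log^2N.$$
For $\Lambda_0\le\Lambda\le L_j$ and $g\in\mathcal P_\Lambda$, Eqs. (10) and (14) now give
$$|R_j(g)|\le B_\Lambda\Big(\|g*\Xi_j\|_1+\sqrt{\Lambda\log N}\,\|g\|_\infty\Big),\qquad B_\Lambda=C\log\Lambda\,\sqrt{\Lambda\,a_\Lambda(N_j)}.$$

Equip $L^1(\sigma)\oplus C[-1,1]$ with the norm $\|(G,g)\|=\|G\|_1+\sqrt{\Lambda\log N}\,\|g\|_\infty$. The functional $(g*\Xi_j,g)\mapsto R_j(g)$, defined for $g\in\mathcal P_\Lambda$, has norm at most $B_\Lambda$. Extend it by the Hahn–Banach theorem and represent its restriction to the first summand by $-F_\Lambda\in L^\infty$. Then $\|F_\Lambda\|_\infty\le B_\Lambda$ and
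$$|R_j(g)+\langle F_\Lambda,g*\Xi_j\rangle|\le B_\Lambda\sqrt{\Lambda\log N}\,\|g\|_\infty\qquad(g\in\mathcal P_\Lambda).\tag{16}$$
Define
$$f_{j+1}=\frac12\sum_{\Lambda_0\le\Lambda\le L_j}\Delta_\Lambda F_\Lambda.$$
This function has mean zero. For $j=J$ the sum is empty, in agreement with (11). For $j<J$,
$$\|f_{j+1}\|_\infty\le C\sum_{\Lambda_0\le\Lambda\le L_j}B_\Lambda\le C\log N\sqrt{L_jN_j}=C\sqrt\gamma\,N_j\le N_{j+1}/2,$$
provided $\gamma$ is small in terms of $\kappa$.

It remains to check (12) for $f_{j+1}$. Its left side vanishes for $\Lambda<\Lambda_0/2$. Otherwise only $F_{\Lambda/2}$, $F_\Lambda$ and $F_{2\Lambda}$ can contribute, so it is at most
$$C\Lambda\log^2\!\Lambda\ a_\Lambda(N_j)\le C\kappa^{-1}\Lambda\log^2\!\Lambda\ a_\Lambda(N_{j+1}).$$
This is at most $\Lambda^{3/2}a_\Lambda(N_{j+1})$ once $\Lambda_0$ is large in terms of $\kappa$. The induction is complete.

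**Part V: summing the errors.** Let $\operatorname{Lip}(g)\le1$ and, without loss of generality, $g(0)=0$. Constants contribute nothing to $\langle\Xi_J,g*\Xi_J\rangle$. By (15), the degrees $1\le\ell\le\Lambda_0$ contribute at most
$$\sum_{1\le\ell\le\Lambda_0}|\hat g_\ell|\sqrt{h_\ell}\,|\Xi_J|_\ell^2\le CN^{1-2/n}.$$
After subtracting all degrees up to $\Lambda_0$, we may assume that $\operatorname{Lip}(g)\le C$ and that $g_\Lambda=0$ for $\Lambda<\Lambda_0$. Lemma B.1(a) gives $\sum_j|T_j(g)|\le CN^{1-2/n}$.

By (8), $R_j(g)=\sum_{\Lambda\ge\Lambda_0}R_j(g_\Lambda)$. Since $\Delta_\Lambda$ is self-adjoint,
$$2\langle f_{j+1},g*\Xi_j\rangle=\sum_{\Lambda_0\le\Lambda\le L_j}\langle F_\Lambda,g_\Lambda*\Xi_j\rangle.$$
Apply (16) to the bands $\Lambda\le L_j$ and (14) to the others, using $\|g_\Lambda\|_2\le\|g_\Lambda\|_\infty\le C/\Lambda$. This gives
$$\begin{aligned}|R_j(g)+2\langle f_{j+1},g*\Xi_j\rangle|&\le C\sum_{\Lambda_0\le\Lambda\le L_j}\log\Lambda\,\sqrt{N_j\log N}+C\sum_{\Lambda>L_j,\ \Lambda\ge\Lambda_0}\log\Lambda\,\sqrt{\frac{NN_j}\Lambda}\\&\le C\sqrt{N_j}\,\log^{5/2}N+C\sqrt N\log^2N.\end{aligned}$$
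Finally, $\sum_j\sqrt{N_j}\le C\sqrt N$ and $J\le C\log N$. The points do not depend on $g$, so (2) and (11) yield
$$N^2D(\mu)\le C\big(N^{1-2/n}+\sqrt N\log^3N\big).$$
For $n\ge5$, that is $d\ge6$, the first term dominates and matches Part I. ∎
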